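# Shortlists In Multi-Objective Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** If every objective of a learning problem generalizes, then every Pareto-optimal hypothesis is approximated by some empirically Pareto-optimal one. This guarantee does not say by which one. We ask how many candidates a learner must keep when the user states in advance a preference over trade-offs, and we determine this *shortlist size* exactly for every semialgebraic, or more generally o-minimal, preference. It equals one plus the largest number of disjoint curves of a certain kind in the preference order. For two objectives it is always finite, and every positive integer occurs. For three or more objectives it is infinite for every such preference without ties, although there is a non-o-minimal preference without ties for which one candidate suffices.

## 1 Introduction

A model is often judged by several criteria at once, such as accuracy, fairness and cost. A common strategy is to compute the hypotheses that are Pareto-optimal on the training data and then choose among them. Súkeník and Lampert (2022) showed that the first step loses little: every truly Pareto-optimal hypothesis is matched, in all objectives and up to twice the generalization error, by an empirically Pareto-optimal one. They also showed that some empirically Pareto-optimal hypotheses match nothing on the true front. In their conclusion they ask for an explicit correspondence between the two sets.

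We study the second step. Suppose the user has said which Pareto-optimal solution is wanted, for example by a scalarization followed by rules for breaking ties. Some member of the empirical Pareto set approximates that solution. *To how few candidates can this set be cut down without losing it?*

We give three results.

1. For every *tame* preference, a class that includes all semialgebraic ones, the required number of candidates equals an explicit geometric quantity $\kappa$. The upper bound uses only uniform convergence. The lower bound holds for all learners, already with threshold classifiers.
2. We characterize when $\kappa=1$ and when $\kappa<\infty$, and we show that all values $1,2,3,\dots,\infty$ occur.
3. With three or more objectives, no tame preference without ties admits a bounded shortlist. In contrast, a suitable non-tame one needs a single candidate.

## 2 Notation and background

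### 2.1 Multi-objective learning

A *learning problem* consists of a hypothesis set $\mathcal H$, a set of admissible data distributions, and objectives $\mathcal L=(\mathcal L_1,\dots,\mathcal L_N):\mathcal H\to Q=[0,1]^N$ that depend on the distribution. Estimates $\widehat{\mathcal L}_i$ are computed from $n$ i.i.d. samples. We call $A=\mathcal L(\mathcal H)$ the *attainable set*.

A vector $x$ *weakly dominates* $x'$ if $x_i\le x_i'$ for all $i$, and *strongly dominates* it if also $x\ne x'$. A hypothesis is *(empirically) Pareto-optimal* if no other one strongly dominates it with respect to $\mathcal L$ (respectively $\widehat{\mathcal L}$). We use the maximum norm throughout.

### 2.2 Preferences and shortlists

**Definition 1.** A *preference* is a continuous map $U:Q\to\mathbb R^k$ together with a total order $\prec$ on $X=U(Q)$, under which every non-empty compact subset of $X$ has a least element. Smaller values are better. The preference is *monotone* if $U(x)\prec U(x')$ whenever $x$ strongly dominates $x'$. It is *tie-free* if $U$ is injective.

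The main examples are *priority lists*. Here $U_1,\dots,U_k$ are scalarizations and $\prec$ is the lexicographic order, so each scalarization breaks the ties left by the earlier ones. A constraint $x_2\le c$ is expressed by the entry $\max(0,x_2-c)$.

We write $V=U(A)$, and $v^*=\min V$ for its least element under $\prec$. A hypothesis $h^*$ is *preferred* if $U(\mathcal L(h^*))=v^*$.

**Definition 2.** A *learner* maps a sample, possibly at random, to a finite list $\Lambda_n\subset\mathcal H$. It is *consistent* if, for every admissible distribution,
$$\min_{h\in\Lambda_n}\|U(\mathcal L(h))-v^*\|\to0\quad\text{in probability.}$$
The *shortlist size* of a preference is the least $m$ such that every learning problem satisfying Assumptions 1 and 2 below has a consistent learner with $|\Lambda_n|\le m$. It is $\infty$ if there is no such $m$.

We make the customary measurability assumptions on learners.

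### 2.3 Tame sets

Fix an o-minimal expansion of the real field, and call a set, map or order *tame* if it is definable in it. The reader may take "tame" to mean semialgebraic. One may also admit $\exp$ and $\log$ (Wilkie, 1996). A preference is tame if $U$ and $\prec$ are.

Sets described by first-order formulas in tame data, such as closures and images, are tame. We also use the following facts. For T1–T4 see van den Dries (1998, Chapters 3, 4, 6 and 9).

- **T1.** A tame set is a finite disjoint union of cells, and hence σ-compact. The cells can be chosen so that a given tame map is continuous on each. In a tame family of sets, the number of cells needed is bounded. Tame maps do not increase dimension, and $\dim(\overline Z\setminus Z)<\dim Z$ for non-empty tame $Z$.
- **T2.** A tame function on $(0,1]$ is continuous, and constant or strictly monotone, on some $(0,t_0]$. A tame curve stays in one part of a finite tame partition for all small $t$.
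- **T3.** A tame family of non-empty sets has a tame selection. Every point of $\overline Z\setminus Z$ is the limit of a continuous tame curve in $Z$.
- **T4.** For a tame family of non-empty compact sets, the parameter set splits into finitely many tame parts on which the family is continuous in the Hausdorff metric. This follows from the trivialization theorem, because the fibers are compact.
- **T5** (Ramakrishnan, 2013). For every tame total order $(X,\prec)$ there is a tame, strictly increasing map $e$ into some $\mathbb R^r$ with the lexicographic order. For priority lists, $e$ is the identity.

## 3 Related work

Generalization bounds for scalarized objectives were given by Cortes et al. (2020), Súkeník and Lampert (2022) and Wegel et al. (2025). They control the value of a scalarization, and do not control what happens among its near-minimizers. Optimizing a second criterion among these by means of a vanishing tolerance is classical (Tikhonov and Arsenin, 1977). For finitely many alternatives, identification has been studied in bandit models (Kone et al., 2023; Xue et al., 2026).

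The closest work concerns leximin fairness. Diana et al. (2021) observed that exact leximin solutions are unstable, and proved generalization for a relaxed notion. Abernethy et al. (2024) showed that exponential loss minimization always recovers the first two leximin levels, but can miss later ones. Those results concern particular definitions and algorithms. Ours concern all tame preferences and all learners, and they quantify the difficulty by an exact number.

Several of our tools are known. The link between consistency and Baire category is due to Le Cam and Schwartz (1960) and Dembo and Peres (1994), and for ill-posed problems to Vinokurov (1971). We use identification by enumeration (Gold, 1967) and a form of the locking argument of Blum and Blum (1975). Charikar et al. (2025) characterize identification in the limit with lists, for countable collections of languages. As in their work, our list learner is assembled from single-output learners. To our knowledge, the shortlist size of a preference has not been studied before.

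## 4 Main results

**Assumptions.** The first assumption combines the two of Súkeník and Lampert (2022). The second ensures that preferred hypotheses exist.

**Assumption 1.** There are known terms $\mathcal C_i(n,\delta)$, tending to $0$ as $n\to\infty$ for each $\delta\in(0,1)$, such that under every admissible distribution
$$\Pr\{\forall h\in\mathcal H:\ |\mathcal L_i(h)-\widehat{\mathcal L}_i(h)|\le\mathcal C_i(n,\delta)\}\ge1-\delta .$$

**Assumption 2.** The attainable set is compact under every admissible distribution.

Take a union bound over the objectives and let $\delta$ decrease slowly with $n$. This gives known numbers $c_n\to0$ such that $\sup_h\|\mathcal L(h)-\widehat{\mathcal L}(h)\|\le c_n$ with probability tending to one. We call this the *good event*.

### 4.1 Shortlists and Pareto excess

For monotone preferences, preferred hypotheses are Pareto-optimal. Consistency then means that a Pareto excess bound holds asymptotically for some member of the list. Define
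$$\operatorname{exc}(h)=\min_{h^*\text{ preferred}}\ \max_{i}\ \big(\mathcal L_i(h)-\mathcal L_i(h^*)\big).$$

**Lemma 1.** *Let the preference be monotone. For a fixed distribution and any hypotheses $h_n$, we have $U(\mathcal L(h_n))\to v^*$ if and only if $\operatorname{exc}(h_n)\to0$. A consistent learner stays consistent if each listed hypothesis is replaced by one that weakly dominates it empirically.*

So for monotone preferences, the shortlists below can be taken inside the empirically Pareto-optimal set. This only requires that every hypothesis is weakly dominated empirically by a member of that set.

### 4.2 The exact shortlist size

For $v\in X$, let $X_{\prec v}$ and $X_{\succ v}$ be the sets of better and of worse values, and put
$$G_v=X_{\prec v}\cap\overline{X_{\succ v}}.$$
The values in $G_v$ beat $v$, but an arbitrarily small perturbation can make them lose against $v$.

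**Definition 3.** A *branch at $v$* is a continuous tame curve $\gamma:(0,1]\to G_v$ whose endpoint $\gamma(0)=\lim_{t\to0}\gamma(t)$ satisfies $\gamma(0)\succeq v$. It is *crossing* if $\gamma(0)\succ v$. Let $b(v)$ be the supremum of the number of pairwise disjoint crossing branches at $v$, where endpoints may coincide. Put
$$\kappa=1+\sup_{v\in X}b(v).$$

**Theorem 2 (Shortlist Size).** *The shortlist size of a tame preference is $\kappa$. More precisely:*

*a) If $\kappa<\infty$, every learning problem satisfying Assumptions 1 and 2 has a consistent learner that returns at most $\kappa$ hypotheses.*

*b) For every positive integer $m\le\kappa$ there is a learning problem satisfying Assumptions 1 and 2 with the following property. For every consistent learner and every $\delta>0$, some admissible distribution has*
$$\Pr\{|\Lambda_n|\ge m\}\ge1-\delta\quad\text{for all large }n .$$
*Its hypotheses are threshold classifiers, and its objectives are affinely rescaled $0/1$-risks on $N$ groups.*

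**Proof sketch.** Complete proofs are in Appendix A.

a) We cover $X$ by finitely many pieces such that one candidate suffices whenever $v^*$ is known to lie in a given piece. The data may never reveal which piece contains $v^*$. However, they eventually certify a set of at most $\kappa$ pieces, one of which does.

b) Start with a best value $v$ that has $m-1$ disjoint crossing branches. A category argument forces the learner to keep a candidate near $v$ throughout an open set of distributions. Inside that set we introduce a better value on one of the branches. By tameness it can be chosen to have $m-2$ crossing branches itself, so the argument can be repeated.

**Discussion.** The number $\kappa$ depends only on the preference. A crossing branch allows a hypothesis that is worse than $v$ to have arbitrarily close neighbors that are better than $v$. Such a neighbor can itself be defeated by a change too small to detect at the current sample size. The theorem says that each disjoint crossing branch costs exactly one extra candidate, and that nothing else does.

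If $\kappa=\infty$, any list size that tends to infinity is enough. It suffices to take a slowly refining net of $X$, and to keep for each net point a hypothesis whose empirical value is almost closest to it.

### 4.3 Which sizes occur

Recall that a set $W$ is *locally closed* if $\overline W\setminus W$ is closed.

**Theorem 3 (Possible Sizes).** *For tame preferences the following hold.*

*a) $\kappa=1$ if and only if every set $X_{\succ v}$ is locally closed. This includes all priority lists of length at most two.*

*b) $\kappa<\infty$ if and only if $\dim G_v\le1$ for all $v$.*

*c) If $N=2$, then $\kappa<\infty$. Every positive integer is attained by a monotone, tie-free priority list of three polynomials.*

*d) If $\dim X\ge3$, then $\kappa=\infty$. This includes every tie-free preference with $N\ge3$.*

**Proof sketch.** Part a) follows from curve selection. A two-dimensional subset of $G_v$ is locally ordered lexicographically, which produces infinitely many disjoint crossing branches. This gives one direction of b), and d). For $N=2$, each $G_v$ lies in the image of the boundary of a planar set. The value $m$ is attained by
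$$U(x)=\big(x_1+x_2,\ q(x_1-x_2),\ x_1\big),\tag{1}$$
where $q$ is a polynomial of degree $m$ with $m$ distinct roots in $(-1,1)$.

One might expect d) to hold for every way of ranking three objectives without ties. It does not.

**Theorem 4.** *For every $N$ there is a monotone, tie-free preference with shortlist size $1$.*

**Proof sketch.** We rank vectors by interleaving the binary digits of their coordinates, as in the order of Morton (1966). With the right convention at dyadic numbers, this order is given by one injective, lower semicontinuous function.

### 4.4 Summary

With two objectives, every tame preference can be served by a bounded shortlist, whose size is found by counting curves. With three or more objectives, a preference cannot at once be tame, free of ties, and served by a bounded shortlist. Any two of these properties can be achieved together: by the lexicographic order, by the sum of the objectives, or by Theorem 4.

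## 5 Applications

### 5.1 Group fairness

Let $x_1,x_2$ be the risks on two groups. The leximin rule is the priority list $(\max(x_1,x_2),\min(x_1,x_2))$. It has $\kappa=1$ by Theorem 3a). It does not decide between the mirror images $(a,a')$ and $(a',a)$.

Suppose this last tie is settled in favor of the first group, by appending $x_1$ to the list. Let $v=U(a,a')$ with $0<a<a'<1$. The images of $t\mapsto(a-t,a')$ and $t\mapsto(a',a-t)$ are branches at $v$, and the second is crossing. At any value, the only possible endpoint of a crossing branch is the mirror image, and only one branch leads there. Hence $\kappa=2$. One model can attain the optimal pair of sorted risks in the limit, but two must be kept to respect the tie-breaking rule as well.

For $N\ge3$ groups, the sorted risk vectors form a set of dimension $N$, so no bounded shortlist suffices. This applies in particular to solving tilted risk minimization (Li et al., 2021) for a bounded number of tilts, however these are chosen from the data.

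### 5.2 Sparse regression

The shortlist size is a worst case over learning problems. Algebraic structure in the problem can remove the difficulty.

**Proposition 5.** *Suppose that Assumptions 1 and 2 hold and that the attainable set is semialgebraic under every admissible distribution. Then every tame preference has a consistent learner that returns one hypothesis. No bound on the degrees is needed.*

Consider the LASSO setting with bounded data and coefficients $\beta$ in a compact box. The expected squared loss is a polynomial in $\beta$, and $\|\beta\|_1$ and $\|\beta\|_2^2$ are semialgebraic. After rescaling, Proposition 5 applies to these three objectives. Every tame rule for selecting a point of their Pareto front can therefore be followed consistently with a single output.

## 6 Conclusion

We determined how many empirical candidates are needed to approximate a Pareto-optimal solution that is specified by a tame preference. This shows how explicit the correspondence between the true and the empirical Pareto set can be made under uniform convergence alone.

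Our results are asymptotic, and our learners are not designed to be efficient. Two questions remain. The first is which conditions on the distribution give convergence rates for shortlists of size $\kappa$. The second is how the shortlist size of a fixed hypothesis class varies between the cases of Proposition 5 and Theorem 2b).

## A Appendix – proofs of the main results

**Proof of Lemma 1.** The set $A^*=A\cap U^{-1}(v^*)$ is compact and consists of Pareto-optimal vectors. Hence $\operatorname{exc}\ge0$. By compactness, it suffices to treat sequences with $\mathcal L(h_n)\to x\in A$.

The condition $U(\mathcal L(h_n))\to v^*$ says that $x\in A^*$. The condition $\operatorname{exc}(h_n)\to0$ says that $x$ weakly dominates a member of $A^*$, which by Pareto-optimality also means $x\in A^*$. Finally, on the good event, passing to an empirically dominating hypothesis increases $\operatorname{exc}$ by at most $2c_n$. ∎

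### A.1 The geometry of branches

In this subsection the preference is tame. To *shorten* a curve is to restrict it to some $(0,t_0]$ and rescale the parameter. We repeatedly use the inclusion
$$G_v\cap X_{\prec v'}\subset G_{v'}\qquad\text{for }v'\preceq v.\tag{2}$$
By T3, a tame set $P$ contains a branch at $v$ exactly when $\overline{G_v\cap P}$ meets $X_{\succeq v}$. It contains a crossing branch exactly when this closure meets $X_{\succ v}$. Both are therefore tame conditions on $v$.

A *lexicographic cell* is the image of a continuous tame map $\phi:(0,1)^d\to X$ that is strictly increasing from the lexicographic order to $\prec$.

**Lemma 6.** *Every tame $Z\subset X$ is a finite disjoint union of lexicographic cells.*

*Proof.* Take $e$ from T5, and split $e(Z)$ into cells on which $e^{-1}$ is continuous. In a cell, each coordinate is either a continuous function of the earlier ones, or ranges over an open interval whose ends are continuous in them or infinite. Parametrize each such interval increasingly by $(0,1)$, in a continuous and tame way. Two points of the cell first differ in a coordinate of the second kind, so this parametrization preserves the lexicographic order. Compose it with $e^{-1}$. ∎

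**Lemma 7.**

*a) After shortening, every branch increases strictly under $\prec$ as $t\downarrow0$.*

*b) Given $r\ge1$ disjoint branches at $v$, there is a point $v'$ on one of them such that each of the other $r-1$ contains a crossing branch at $v'$. In particular, $r\le\kappa$.*

*Proof.* a) By T2 we may assume that each coordinate of $e\circ\gamma$ is continuous, and constant or strictly monotone. They are not all constant, since $\gamma(t)\prec v\preceq\gamma(0)$. The first non-constant one determines the order along $\gamma$. If $\gamma$ decreased as $t\downarrow0$, the compact set $\gamma([0,1])$ would have no least element.

b) Shorten all branches as in a). The sets $\Sigma_i=\{x\in X:x\prec\gamma_i(t)\text{ for some }t>0\}$ are initial segments of $X$, so they are nested. Call $\gamma_i$ *top* if $\Sigma_i$ is the largest of them.

Let $j$ be the first coordinate of $e$ that is non-constant on some top branch, and let it increase to $\ell\in\mathbb R\cup\{\infty\}$ on that branch. Every top branch eventually exceeds each point of every other top branch. Therefore all top branches share the same constant coordinates before $j$, and on each of them $e_j$ has supremum $\ell$ without attaining it. So $e_j$ increases strictly to $\ell$ on each.

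For $s<\ell$ close to $\ell$, each top branch has exactly one point $w_i$ with $e_j(w_i)=s$, and it is an interior point. These points are distinct. Let $v'$ be the least of them.

If $\gamma_i$ is top and $w_i\ne v'$, then its part with $e_j<s$ lies below $v'$ and ends at $w_i\succ v'$. If $\gamma_i$ is not top, then for $s$ close enough to $\ell$ it lies entirely below $v'$, and it ends at $\gamma_i(0)\succeq v\succ v'$. By (2), all these curves are crossing branches at $v'$. ∎

**Lemma 8.** *If $\dim G_v\ge2$ for some $v$, or if $\dim X\ge3$, then $\kappa=\infty$.*

*Proof.* In the first case, $G_v$ contains a lexicographic cell of dimension at least two. Fixing all coordinates after the second gives such a cell $\phi:(0,1)^2\to G_v$. For $c\in(\frac12,1)$, the curves $t\mapsto\phi(\frac12-\frac t4,c)$ are pairwise disjoint. By (2), they are crossing branches at $\phi(\frac12,\frac12)$.

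In the second case, take a lexicographic cell $\phi:(0,1)^3\to X$ and put $v=\phi(\frac12,\frac12,\frac12)$. Each point $\phi(\frac12,s,u)$ with $s<\frac12$ is better than $v$, and is a limit of the worse points $\phi(\frac12+\eta,s,u)$. Thus $\dim G_v\ge2$. ∎

Call a tame set $P\subset X$ *simple* if it contains no crossing branch at any $v\in P$. Equivalently, $\overline{G_v\cap P}\subset X_{\preceq v}$ for all $v\in P$.

**Lemma 9.** *If $\kappa<\infty$, there are simple sets $P_1,\dots,P_r$ with the following property. For every $v\in X$ there is a set $J$ of at most $\kappa$ indices such that $P_J=\bigcup_{j\in J}P_j$ satisfies*
$$v\in P_J\qquad\text{and}\qquad\overline{G_v\setminus P_J}\subset X_{\prec v}.\tag{3}$$

*Proof.* **Step 1: $X$ is a finite disjoint union of simple sets.** By Lemmas 6 and 8, it suffices to treat lexicographic cells of dimension at most two.

A point is simple. In a one-dimensional cell, a branch at $v=\phi(t_0)$ eventually increases and stays below $v$. Its parameter therefore converges to some $t_1\in(0,t_0]$, and its endpoint is $\phi(t_1)\preceq v$. So the cell is simple.

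For a two-dimensional cell, let
$$E=\{(s,t):\ \phi(s,t)\in G_{\phi(q,1/2)}\text{ for some }q\in(s,1)\}.$$
By (2), $q$ can be taken rational. By Lemma 8, the tame set $E$ is then covered by countably many tame sets of dimension at most one. It has measure zero, so $\dim E\le1$. Hence $\phi(E)$ splits into cells of the kinds already treated.

Now let $v=\phi(s_0,t_0)$. By (2), every $\phi(s,t)\in G_v$ with $s<s_0$ lies in $\phi(E)$. A branch at $v$ in the cell that avoids $\phi(E)$ must therefore lie in the slice $s=s_0$. By the one-dimensional argument it is not crossing. So the cell without $\phi(E)$ is simple.

**Step 2: enlarging the pieces.** Let $D_1,\dots,D_r$ be the partition from Step 1. Let $I(v)$ be the set of indices $j$ such that $D_j$ contains a branch at $v$. Lemma 7b) gives $|I(v)|\le\kappa$. Let $Y_0$ be the set of those $v$ whose own piece has an index outside $I(v)$. Define the tame sets
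$$P_j=D_j\cup\{v\in Y_0:\ D_j\text{ contains no crossing branch at }v\}.$$

We claim that $P_j$ is simple. Suppose it contains a crossing branch at some $v\in P_j$. Shorten the branch so that it is increasing and lies in a single $D_i$. The case $i=j$ contradicts the simplicity of $D_j$ or the definition of $P_j$. If $i\ne j$, the branch lies in $Y_0\cap D_i$. Take an interior point $v'$ of it. By (2), the part of the branch below $v'$ is a branch at $v'$ inside $D_i$. This contradicts $v'\in Y_0$.

**Step 3: choosing $J$.** Every branch at $v$ eventually lies in some $D_j$ with $j\in I(v)$. So the second condition in (3) holds whenever $J\supset I(v)$.

If $v\in P_j$ for some $j\in I(v)$, take $J=I(v)$. Otherwise $v\in Y_0$, and every $D_j$ with $j\in I(v)$ contains a crossing branch at $v$. Then $|I(v)|\le b(v)\le\kappa-1$, and we add the index of the piece that contains $v$. ∎

### A.2 Proof of Theorem 2a)

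Let $\mathcal K$ be the space of non-empty compact subsets of $X$ with the Hausdorff metric $d$. It is compact. Clip $\widehat{\mathcal L}(h)$ to $Q$, let $\widehat U(h)$ be the image of the result under $U$, and let $V_n$ be the closure of $\widehat U(\mathcal H)$. Since $U$ is uniformly continuous, there are known $\epsilon_n>0$ with $\epsilon_n\to0$ such that, on the good event,
$$\sup_h\|\widehat U(h)-U(\mathcal L(h))\|\le\epsilon_n,\qquad\text{and hence}\qquad d(V_n,V)\le\epsilon_n .$$

Say that an estimator $\hat v_n(V_n)$ *recovers* $\min V$ if it converges to $\min V$ uniformly over all $V_n$ with $d(V_n,V)\le\epsilon_n$. Given such an estimator, choose $h$ that minimizes $\|\widehat U(h)-\hat v_n\|$ up to $\epsilon_n$. On the good event,
$$\|U(\mathcal L(h))-v^*\|\le2\|\hat v_n-v^*\|+3\epsilon_n.\tag{4}$$
It therefore suffices to estimate $v^*$.

**Lemma 10.**

*a) Given countably many σ-compact subsets of $\mathcal K$, there is a rule that selects one of them from $V_n$, with the following property. If $V$ lies in their union, then for all large $n$ and all $V_n$ with $d(V_n,V)\le\epsilon_n$, the rule selects one fixed set that contains $V$.*

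*b) Let $\mathfrak V\subset\mathcal K$. Suppose that for every open ball $O$ with rational center and radius there is a σ-compact $\mathcal E_O\subset\mathcal K$ such that, for $V\in\mathfrak V$, we have $V\in\mathcal E_O$ if and only if $\min V\in O$. Then one estimator recovers $\min V$ for all $V\in\mathfrak V$.*

*Proof.* a) Write each set as a countable union of compact sets, and enumerate all of these as $\mathcal F_1,\mathcal F_2,\dots$. Find the least $j\le n$ with $d(V_n,\mathcal F_j)\le\epsilon_n$, and select the set that $\mathcal F_j$ came from. If there is no such $j$, select arbitrarily.

The first $\mathcal F_j$ that contains $V$ always passes this test. The finitely many earlier ones have positive distance from $V$, so they fail once $2\epsilon_n$ is smaller than these distances.

b) For each $l\ge1$, apply a) to the sets $\mathcal E_O$ for balls of radius $2^{-l}$, and let $O_{l,n}$ be the selected ball. Return a point of $O_{1,n}\cap\dots\cap O_{l,n}$, for the largest $l\le n$ for which this intersection is non-empty. For any fixed $l$, the first $l$ balls eventually all contain $\min V$. From then on the error is at most $2^{1-l}$. ∎

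For a tame set $Y\subset X$ and a tame family $C=(C_v)_{v\in Y}$ of compact, possibly empty, subsets of $X$, define
$$\mathcal E(Y,C)=\big\{V\in\mathcal K:\ \text{some }v\in Y\cap V\text{ has }V\subset\overline{X_{\succeq v}}\text{ and }V\cap C_v=\emptyset\big\}.$$

**Lemma 11.** *The set $\mathcal E(Y,C)$ is σ-compact. Moreover:*

*(i) If $v=\min V$ lies in $Y$ and $V\cap C_v=\emptyset$, then $V\in\mathcal E(Y,C)$.*

*(ii) If $v$ witnesses $V\in\mathcal E(Y,C)$, then $\min V=v$ or $\min V\in G_v\setminus C_v$.*

*Proof.* By T4 and T1, $Y$ is a countable union of compact sets $K$ on which $\overline{X_{\succeq v}}$ is continuous in $v$, and on which $C_v$ is continuous or always empty. For each such $K$ and each $j\ge1$, consider the pairs $(V,v)\in\mathcal K\times K$ with
$$v\in V\subset\overline{X_{\succeq v}}\qquad\text{and}\qquad\|x-x'\|\ge1/j\ \text{ for all }x\in V,\ x'\in C_v .$$
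They form a compact set. The projections of these sets to $\mathcal K$ have union $\mathcal E(Y,C)$.

Claim (i) is immediate. For (ii), if $\min V\ne v$, then $\min V\prec v$ and $\min V\in\overline{X_{\succeq v}}\setminus\{v\}\subset\overline{X_{\succ v}}$. Also $\min V\notin C_v$, since $V\cap C_v=\emptyset$. ∎

**One candidate per simple set.** Let $P$ be simple, and let $\mathfrak V=\{V:\min V\in P\}$. For an open ball $O$, put
$$\mathcal E_O=\mathcal E(P\cap O,C),\qquad C_v=\overline{G_v\cap P}\setminus O .$$
Let $V\in\mathfrak V$. Suppose $v=\min V\in O$. By simplicity, $\overline{G_v\cap P}$ meets $V$ at most in $v$, so $V\in\mathcal E_O$ by (i). Conversely, suppose $V\in\mathcal E_O$ with witness $v$. By (ii), either $\min V=v\in O$, or $\min V\in(G_v\cap P)\setminus C_v\subset O$. Lemma 10b) now gives an estimator that recovers $\min V$ whenever $\min V\in P$.

**Choosing the simple sets.** Take $P_1,\dots,P_r$ from Lemma 9. For each $J$ with $|J|\le\kappa$, let $Y_J$ be the tame set of those $v$ that satisfy (3), and put
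$$\mathcal E_J=\mathcal E(Y_J,C),\qquad C_v=\overline{G_v\setminus P_J}.$$
The sets $Y_J$ cover $X$. If $v=\min V\in Y_J$, then $C_v\subset X_{\prec v}$ misses $V$, so $V\in\mathcal E_J$ by (i). Hence the sets $\mathcal E_J$ cover $\mathcal K$. By (ii), $V\in\mathcal E_J$ implies $\min V\in P_J$.

The learner selects $J$ by Lemma 10a). For each $j\in J$, it runs the estimator for $P_j$ and converts the result into a hypothesis as in (4). For large $n$, on the good event, $J$ is fixed and $v^*\in P_j$ for some $j\in J$. The corresponding candidate has error tending to zero. ∎

### A.3 Proof of Theorem 2b)

**Stars.** Fix $v_1\in X$ with $m-1$ disjoint crossing branches. Let $B$ be the closure of $U^{-1}(X_{\succeq v_1})$. By compactness, $U(B)=\overline{X_{\succeq v_1}}\supset G_{v_1}$.

An *$r$-star* consists of a *center* $y\in B$ with $U(y)\preceq v_1$, together with $r-1$ continuous tame curves $[0,1]\to B$. We require that $U$ maps these curves, restricted to $(0,1]$, to disjoint crossing branches at $U(y)$. The points of the curves at $t=0$ are the *tips*. The center and the tips are the *anchors*.

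By T3 and T2, the branches at $v_1$ lift to curves in $B$ after shortening. So an $m$-star with $U(y)=v_1$ exists. Shortening the curves of a star and applying Lemma 7b) gives the following fact.

(★) *For every $r$-star with $r\ge2$ and every $\eta>0$, there is an $(r-1)$-star with a strictly better center, each of whose anchors is within $\eta$ of a tip of the first star.*

**The learning problem.** Let $D=\{-\infty\}\cup\mathbb Q$. Let $\mathcal H$ consist of all non-increasing maps $h:D\to\{\pm1\}$ with $h(-\infty)=1$. This class has VC dimension one and is compact in the product topology.

For $a=(a_x)_{x\in D}$ with $a_x\in\mathbb R^N$ and $\|a\|_1=\sum_x\|a_x\|<\infty$, put
$$\mathcal L_a(h)=\sum_{x\in D}a_xh(x),\qquad A(a)=\mathcal L_a(\mathcal H).$$
The set $A(a)$ is compact. Both $\mathcal L_a$ (in the uniform norm) and $A(a)$ (in the Hausdorff metric) are 1-Lipschitz in $a$.

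For $\|a\|_1<M$, define a distribution $p_a$ whose samples consist of $N$ independent labeled examples, one per group. In group $i$, the example $(x,-\operatorname{sign}a_{x,i})$ receives mass $|a_{x,i}|/M$. The remaining mass is divided equally between $(-\infty,1)$ and $(-\infty,-1)$. Then
$$\mathcal L_{a,i}(h)=M\big(2\operatorname{err}_i(h)-1\big),$$
where $\operatorname{err}_i$ is the $0/1$-risk in group $i$. The map $a\mapsto p_a$ is continuous in total variation.

The admissible distributions are the $p_a$ with $\|a\|_1<M$ and $A(a)\subset Q$. We fix $M$ below. Assumption 2 holds, and Assumption 1 follows from the standard VC bound.

Suppose $a$ is supported on $-\infty$ and rationals $q_1<\dots<q_l$. As the threshold increases, $\mathcal L_a(h)$ runs through values $z_0,\dots,z_l$, where
$$a_{q_j}=\tfrac12(z_j-z_{j-1}),\qquad a_{-\infty}=\tfrac12(z_0+z_l).$$
Any finite sequence of values arises in this way, and a small change of the values is a small change of $a$. A value can be duplicated by listing an additional rational with coefficient zero. Thus, at arbitrarily small cost in $\|\cdot\|_1$, we can *move* values slightly, or *insert* new values sufficiently close to existing ones.

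For a finite set $Z\subset B$, let $\mathcal M(Z)$ be the closure of the set of finitely supported $a$ with $Z\subset A(a)\subset B$. It is a complete metric space, and all its elements satisfy $Z\subset A(a)\subset B$.

Let $S_1$ be the $m$-star above, and let $Z_1$ be its set of anchors. Choose $M$ so large that $\Omega_1=\{a\in\mathcal M(Z_1):\|a\|_1<M\}$ is non-empty.

**Locking in one candidate at a time.** Fix a consistent learner. For a closed ball $O$, define
$$f_{n,O}(a)=\Pr\nolimits_{p_a}\{\exists h\in\Lambda_n:\ U(\mathcal L_a(h))\in O\}.$$
This function is upper semicontinuous in $a$. Indeed, if $a'\to a$, then the law of the sample converges in total variation and $U\circ\mathcal L_{a'}$ converges uniformly. Hence $\limsup f_{n,O}(a')\le f_{n,O'}(a)$ for every larger concentric ball $O'$. Since lists are finite, the right side decreases to $f_{n,O}(a)$ as $O'$ shrinks to $O$.

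At the start of stage $l=1,\dots,m$, we have the following objects.

- An $(m-l+1)$-star $S_l$ with center $y_l$.
- A finite set $Z_l\subset B$ that contains the anchors of $S_l$ and has no element better than $y_l$.
- Disjoint closed balls $O_1,\dots,O_{l-1}$ that avoid the $U$-images of these anchors.
- A non-empty, relatively open set $\Omega_l\subset\mathcal M(Z_l)$, contained in $\Omega_1$, and a number $n_l$, such that $f_{n,O_j}\ge1-\delta/m$ on $\Omega_l$ for all $j<l$ and $n\ge n_l$.

Choose a closed ball $O_l$ of positive radius around $U(y_l)$ that avoids the earlier balls and the images of the tips of $S_l$. Let $\mathcal M^*$ be the set of those $a\in\mathcal M(Z_l)$ for which $A(a)$ has no element better than $y_l$.

The set $\mathcal M^*$ is a $G_\delta$. This is because the points better than $y_l$ form a tame, hence σ-compact, set, and avoiding a compact set is an open condition on $A(a)$.

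The set $\mathcal M^*$ is also dense. Take a finitely supported $a$ with $Z_l\subset A(a)\subset B$. By the definition of $B$, every value better than $y_l$ can be moved by an arbitrarily small amount into $U^{-1}(X_{\succeq v_1})\subset B$. It is then no longer better than $y_l$, and no element of $Z_l$ has been moved.

For $a\in\Omega_l\cap\mathcal M^*$ we have $v^*=U(y_l)$. By consistency, $\Omega_l\cap\mathcal M^*$ is covered by the relatively closed sets
$$\{a\in\Omega_l:\ f_{n,O_l}(a)\ge1-\delta/m\ \text{ for all }n\ge n'\},\qquad n'\ge n_l .$$
By Baire's theorem, one of them contains a non-empty, relatively open set $\Omega'$. Let $n_{l+1}$ be the corresponding $n'$.

If $l<m$, choose a finitely supported $a\in\Omega'$ with $Z_l\subset A(a)\subset B$. Use (★) to obtain $S_{l+1}$, with $\eta$ so small that two conditions hold: the images of its anchors avoid $O_1,\dots,O_l$, and inserting its anchors next to the tips of $S_l$ keeps $a$ in $\Omega'$. Let $Z_{l+1}$ be $Z_l$ together with the new anchors, and put $\Omega_{l+1}=\Omega'\cap\mathcal M(Z_{l+1})$. This set is non-empty and relatively open. No element of $Z_{l+1}$ is better than $y_{l+1}$, so the next stage can begin.

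After stage $m$, take any $a\in\Omega'$. For every $n\ge n_{m+1}$, with probability at least $1-\delta$, the list has a value in each of the $m$ disjoint balls. It then has at least $m$ elements. ∎

### A.4 Proofs of the remaining results

**Proof of Theorem 3.** a) For $W=X_{\succ v}$, the set $\overline W\setminus W$ is $G_v$ or $G_v\cup\{v\}$. It is closed exactly when $\overline{G_v}$ misses $W$, that is, when $b(v)=0$. For a priority list of length two, $G_v\subset\{u:u_1=v_1,\ u_2<v_2\}$, so $\overline{G_v}\subset X_{\preceq v}$. For length one, $G_v$ is empty.

b) One direction is Lemma 8. Conversely, suppose that $\dim G_v\le1$ for all $v$. By T1, each $G_v$ is a union of at most $R$ points and open arcs, with $R$ independent of $v$. A branch has its endpoint outside $G_v$, so it eventually runs along one of the two ends of an arc. Disjoint branches use different ends. Hence $b(v)\le2R$.

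c) Let $W=U^{-1}(X_{\succ v})$. Then $G_v\subset U(\overline W\setminus W)$, which has dimension at most one when $N=2$. Now b) gives $\kappa<\infty$.

The preference (1) is monotone and tie-free, so we identify $X$ with $Q$. The set $G_v$ lies in the segment through $v$ on which $x_1+x_2$ is constant. With $t=x_1-x_2$, the order on this segment is lexicographic in $(q(t),t)$. Let $t_v$ be the parameter of $v$.

A crossing branch ends at a root $t\ne t_v$ of $q-q(t_v)$, and approaches it from a side on which $q<q(t_v)$. If this happens from both sides, the root is multiple. Counting roots with multiplicity gives $b(v)\le m-1$.

Equality holds when $v$ lies on $x_1+x_2=1$ and $t_v$ is the smallest root of $q$. Every point of that segment is a limit of points with a larger sum, so each of the other $m-1$ roots is the endpoint of a crossing branch.

d) This is Lemma 8. An injective tame $U$ has $\dim X=N$. ∎

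**Proof of Theorem 4.** For $s\in(0,1]$, let $d_j(s)$ be the digits of the binary expansion of $s$ that has infinitely many ones. Put $d_j(0)=0$. Define
$$\psi(x)=\sum_{i=1}^N\sum_{j\ge1}d_j(x_i)\,3^{-(Nj+i)} .$$
This function is injective, because ternary expansions with digits $0$ and $1$ are unique. The $i$-th inner sum is strictly increasing and left-continuous in $x_i$, so it is lower semicontinuous. Let $U$ be the identity, and order $Q$ by $\psi$. This is a monotone, tie-free preference.

Let $\hat v_n$ minimize $\psi$ over the closed $\epsilon_n$-neighborhood of $V_n$ in $Q$. If $d(V_n,V)\le\epsilon_n$, this neighborhood contains $V$ and lies within $2\epsilon_n$ of $V$. Along any such sequence $V_n$, every limit point $x$ of $\hat v_n$ therefore lies in $V$. By lower semicontinuity, $\psi(x)\le\psi(v^*)$, and so $x=v^*$. Thus $\hat v_n$ recovers $v^*$, and (4) gives a consistent learner with one output. ∎

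**Proof of Proposition 5.** Every semialgebraic subset of $Q$ belongs to one of countably many semialgebraic families $(A_\theta)$. Each family is obtained by fixing a Boolean formula and the degrees of its polynomials, with the coefficients as parameters.

Fix an open ball $O$. In each family, the parameters for which $A_\theta$ is non-empty and compact and has $\min U(A_\theta)\in O$ form a tame set. By T4 and T1, the corresponding sets $U(A_\theta)$ form a σ-compact subset of $\mathcal K$. Let $\mathcal E_O$ be the union of these subsets over all families.

Lemma 10b) applies, with $\mathfrak V$ the collection of $U$-images of non-empty compact semialgebraic subsets of $Q$. Inequality (4) completes the proof. ∎
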